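# Independent Vetoes and the Price of Decentralization in Privacy-Aware Distributed Bayesian Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local decisions in a parallel detection network can be useless to an eavesdropper who intercepts them and still help a fusion center that also holds protected data. We ask how much help an unlimited number of intercepted decision makers can give. The hypothesis is $m$-ary, both parties minimize their error probabilities, and the observations are conditionally i.i.d. with likelihood ratios unbounded in favor of each hypothesis. We construct a one-bit design in which groups of decision makers independently veto single hypotheses. Under maximum privacy, it approaches the global optimum as the network grows, provided that $m=2$ or that the observations are weaker than an explicit threshold. This threshold is positive for nondegenerate protected data. At every privacy level and signal strength, the limiting probability of a correct fusion decision is at least $1-1/e$ times the best achievable with an encoder that knows the hypothesis. No parallel design guarantees a larger constant. A second message after feedback removes the loss. If each decision maker speaks only once, recovering a fixed proper fraction of a nonzero loss at maximum privacy takes $\Theta(1/\delta)$ feedback stages, for Gaussian observations of amplitude $\delta\to0$ with affinely independent means and a unique most probable hypothesis.**

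***Index Terms*—Correlation gap, eavesdropping, feedback, parallel distributed detection, physical-layer secrecy.**

## I. INTRODUCTION

Sensor networks compensate for poor individual measurements by using many of them. Without an adversary, such networks are well understood. A bounded number of distinct local strategies attains the best error exponent [1], and in binary testing feedback does not improve that exponent when the fusion center retains all messages [2]. With an eavesdropper, each additional open link informs the adversary too, and the value of a large network is less clear.

Several works measure this leakage by a divergence. Quantizers under secrecy constraints were designed in [3], [4]. In [5], unbounded likelihood ratios were exploited to obtain asymptotic secrecy against an eavesdropper with noisier channels. The protection of a second, private hypothesis was treated in [6]. Recently, it was shown in [7] that independent clients cannot always reveal the class of a distribution while hiding the distribution itself, although clients with a secret key can.

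Li and Oechtering [8] measured privacy by the minimal Bayesian risk of an eavesdropper who intercepts some of the links. They derived the form of the optimal strategies and gave person-by-person algorithms, which do not certify global optimality. Their two-sensor example shows that an intercepted decision can leave the eavesdropper's risk at its prior value and still reduce the risk of the fusion center. They call this the maximum privacy guarantee.

For a single encoder, related trade-offs were studied with guessing probabilities in [9] and with general Bayesian risks in [10]. Such problems can be solved by splitting the prior into extreme admissible posteriors [11], [12]. A parallel network cannot choose the splitting freely, because its likelihood ratios are products of independent factors. A different product restriction, in which independent coordinates of a state are disclosed separately, was studied in [13]. To our knowledge, the global optimum of the problem in [8] with many intercepted links has not been determined.

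We address three questions for error-probability costs and unbounded likelihood ratios.

1. *How much can the intercepted decision makers contribute under maximum privacy?* Theorem 1 gives the exact value for $m=2$, and for every $m$ when the observations are sufficiently weak and the protected data are nondegenerate. Its converse covers every network size, all finite alphabets, and nonidentical randomized strategies.
2. *How much is lost relative to an encoder that knows the hypothesis?* Theorem 2 shows that the worst-case ratio of correct-decision probabilities is exactly $1-1/e$.
3. *How much interaction recovers the loss?* Proposition 4 shows that two messages suffice. Theorem 3 gives the order of the number of stages needed by weak Gaussian decision makers that speak once.

The multilinear extension used below and its $1-1/e$ comparison with correlated distributions are known tools [14]–[16], which have been applied to persuasion of multiple receivers [17]. Our main contribution is the converse: maximum privacy prevents a network of weak decision makers from improving on independent elimination of the hypotheses.

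Section II gives the model, Section III answers the three questions, Section IV evaluates two examples, and Section V concludes. We write $x\circ y$ for the coordinatewise product, $\mathbf 1_A$ for the indicator vector of a set, $e_h$ for a unit vector, and $a^\pm=\max(\pm a,0)$.

## II. DISTRIBUTED DETECTION WITH MANY INTERCEPTED LINKS

The hypothesis $H\in\mathcal H=\{0,\dots,m-1\}$ has positive prior probabilities $\pi_h$, of which $\pi_0$ is a largest and $\pi_{\min}$ a smallest. There are $n$ intercepted decision makers (DMs). Given $H=h$, their observations $Y_i$ are i.i.d. with density $f_h$. All the densities are positive on a common observation space. Each DM maps $Y_i$ to a finite-valued decision $U_i$, using independent randomization if desired.

The protected links deliver a finite-valued variable $V$ with fixed conditional p.m.f. $g_h(v)$. Given $H$, it is independent of the intercepted part of the network. The eavesdropper knows the design and observes $U=(U_1,\dots,U_n)$. The fusion center observes $(U,V)$.

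Both parties have cost one for an error and zero otherwise, and use maximum a posteriori rules. We work with their success probabilities $s_F=1-r_F$ and $s_E=1-r_E^{\min}$, where $r_F$ and $r_E^{\min}$ are the risks of [8]. Put $z_h(u)=\pi_h\,p(u|h)$ and

$$\Psi(x)=\sum_v\max_{h\in\mathcal H}x_h\,g_h(v),\qquad x\in[0,\infty)^m .$$

Then

$$s_F=\sum_u\Psi(z(u)),\qquad s_E=\sum_u\max_h z_h(u). \tag{1}$$

The function $\Psi$ is convex, positively homogeneous, nondecreasing, and 1-Lipschitz in each coordinate.

The privacy constraint $r_E^{\min}\ge\beta$ of [8] reads $s_E\le s$ with $s=1-\beta\in[\pi_0,1]$. *Maximum privacy* is the case $s=\pi_0$. Our object is

$$S(s)=\sup\{s_F:\ s_E\le s\},$$

where the supremum is over $n$, the local alphabets, and the local strategies. Since DMs may stay silent, this is also the limit of the optimal value as $n\to\infty$.

The general constructions use the following assumption. The converse bounds do not need it.

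**(U)** For every $h$ and every $C>0$, the set $\{y: f_h(y)>C\max_{j\ne h}f_j(y)\}$ has positive measure.

We measure the strength of one observation by $\chi\ge0$, where

$$\chi^2=\max_{h\neq0}\int\frac{(f_0-f_h)^2}{f_h}.$$

In the *Gaussian model*, $Y_i\sim\mathcal N(\delta\mu_h,I)$ under $h$, with distinct vectors $\mu_h$ and $\delta>0$. Assumption (U) holds for every $\delta$ if each $\mu_h$ is a vertex of the convex hull of the means, as one sees by moving $y$ to infinity in a direction that exposes $\mu_h$. Moreover, $\chi^2=\max_h e^{\delta^2\|\mu_h-\mu_0\|^2}-1$, so $\chi=\Theta(\delta)$ as $\delta\to0$.

## III. LARGE-NETWORK PRIVACY-CONSTRAINED DETECTION PROBLEMS

For $x\in[0,1]^m$, consider random sets $A\subseteq\mathcal H$ with $\Pr(h\in A)=x_h$. Let $F^+(x)$ be the largest possible value of $\mathbb E\,\Psi(\mathbf 1_A)$. Let $F(x)$ be its value when the events $\{h\in A\}$ are independent. Jensen's inequality gives $\Psi\le F$ on the cube. Like $\Psi$, the function $F$ is nondecreasing and 1-Lipschitz in each coordinate.

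With $T(v,\ell)=\{h:g_h(v)>\ell\}$, we have

$$\Psi(\mathbf 1_A)=\sum_v\int_0^\infty \mathbb 1\{A\cap T(v,\ell)\ne\emptyset\}\,d\ell, \tag{2}$$

$$F(x)=\sum_v\int_0^\infty\Big(1-\prod_{h\in T(v,\ell)}(1-x_h)\Big)d\ell. \tag{3}$$

Differentiating (3) and using $\sum_v g_h(v)=1$ shows that, on the cube,

$$\partial_h^2F=0,\qquad -1\le\partial_h\partial_jF\le0\quad(h\ne j). \tag{4}$$

### A. Centralized Benchmark and Veto Design

*1) Centralized Benchmark:* Replace the intercepted DMs by one randomized encoder that observes $H$. Let $S^C(s)$ be its optimal value under $s_E\le s$. Clearly $S(s)\le S^C(s)$. The next formula is an instance of the standard splitting argument [11], [12].

**Proposition 1:** $S^C(s)=sF^+(\pi/s)$, and this value is attained.

*Proof:* Given an encoder and a nonempty set $A$, let $w(A)$ be the sum over $u$ of the length of

$$\{\ell\ge0:\{h:z_h(u)>\ell\}=A\}.$$

Then $\sum_{A\ni h}w(A)=\pi_h$ and $\sum_{A\neq\emptyset}w(A)=s_E$. Convexity and homogeneity of $\Psi$ give $s_F\le\sum_Aw(A)\Psi(\mathbf 1_A)$. With $w(\emptyset)=s-s_E$, the weights $w/s$ form a distribution with marginals $\pi/s$. This proves the upper bound.

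Conversely, any such weights define an encoder $p(A|h)=w(A)\mathbb 1\{h\in A\}/\pi_h$. It has $z(A)=w(A)\mathbf 1_A$. Hence $s_E\le s$ and $s_F=\sum_Aw(A)\Psi(\mathbf 1_A)$. ∎

The centralized encoder thus announces a list of equally probable candidates. It prefers lists whose members the protected data can tell apart.

*2) Veto Design:* A parallel network can produce a list by striking out hypotheses independently. We first construct the local strategies.

**Lemma 1:** Under (U), for every $w\in(0,\infty)^m$ there is a bounded measurable $\psi\ge0$ with $\int\psi f_h=w_h$ for all $h$.

*Proof:* The vectors $(\int\psi f_h)_h$ form a convex cone. A normalized indicator of the set in (U) gives a vector with coordinate $h$ equal to one and all others at most $1/C$. The closure of the cone is therefore $[0,\infty)^m$. A convex subset of $\mathbb R^m$ contains the interior of its closure. ∎

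Define the *veto value*

$$S^V(s)=sF(\pi/s).$$

**Proposition 2:** Assume (U), and let $s\in[\pi_0,1]$ and $\eta\in(0,1)$. For all sufficiently large $N$ there is a design with $m$ groups, each of $N$ identical one-bit DMs, such that

$$s_E\le s,\qquad s_F\ge\pi_{\min}^{\eta}\,S^V(s).$$

Its local strategies do not depend on the law of $V$. In particular, $S(s)\ge S^V(s)$.

*Proof:* Put $x_h=\pi_h/s$ and $\alpha_h=1-x_h^{1/N}$. By Lemma 1, choose $\psi_h$ with $\int\psi_hf_h=\eta$ and $\int\psi_hf_j=1$ for $j\ne h$. A DM in group $h$ sends 1, called a *veto*, with probability $\alpha_h\psi_h(y)$. This is at most one for large $N$.

Let $Q$ be the product law under which each member of group $h$ vetoes with probability $\alpha_h$. If $u$ contains $K_h$ vetoes from group $h$, then

$$z_h(u)=\pi_hQ(u)\,\eta^{K_h}\Big(\frac{1-\eta\alpha_h}{1-\alpha_h}\Big)^{N-K_h}\le\frac{\pi_hQ(u)}{(1-\alpha_h)^N}=sQ(u).$$

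Hence $s_E\le s$. If $K_h=0$, the inequality $1-\eta\alpha\ge(1-\alpha)^\eta$ gives

$$z_h(u)=sQ(u)(1-\eta\alpha_h)^N\ge sQ(u)\,x_h^\eta\ge sQ(u)\,\pi_{\min}^\eta .$$

Under $Q$, the events $\{K_h=0\}$ are independent and have probabilities $x_h$. The bound on $s_F$ follows from (1). ∎

### B. Optimal Design under Maximum Privacy

*1) Problem Formulation:* Put

$$q=\pi/\pi_0,\qquad q_{\min}=\pi_{\min}/\pi_0,\qquad \kappa=(m-1)(m-2).$$

Expectations over messages are now taken under $H=0$. Discard symbols of probability zero, and define

$$L_{ih}=\frac{p(U_i|h)}{p(U_i|0)},\qquad \tau_{ih}=\max L_{ih},\qquad t_{ih}=\mathbb E(1-L_{ih})^+ ,$$

where the maximum is over the values of $U_i$. The vectors $L_i$ are independent and positive, with $\mathbb EL_{ih}=1$ and $L_{i0}=1$. For $X=q\circ L_1\circ\dots\circ L_n$, formula (1) becomes

$$s_F=\pi_0\,\mathbb E\Psi(X),\qquad s_E=\pi_0+\pi_0\,\mathbb E\max_h(X_h-1)^+. \tag{5}$$

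Maximum privacy therefore means $X\in[0,1]^m$ almost surely. By independence, this is equivalent to

$$q_h\prod_{i=1}^n\tau_{ih}\le1\qquad\text{for all }h. \tag{6}$$

Each hypothesis has a multiplicative budget, and each DM is charged its largest likelihood ratio.

*2) Properties of Maximally Private Designs:* By (4), a network can improve on $F(q)$ only by moving two coordinates of $X$ in opposite directions. The next lemma shows that (6) limits such movement, uniformly in $n$. It is motivated by the positive association of Poisson sums whose jumps all have one sign [18]. Sums over $h\ne j$ run over the $\kappa$ ordered pairs of distinct nonzero hypotheses.

**Lemma 2:** Let $L_1,\dots,L_n$ be independent, finite-valued, nonnegative random vectors with $\mathbb EL_{ih}=1$ and $L_{i0}=1$. Let $x\in(0,1]^m$, and suppose that $X=x\circ L_1\circ\dots\circ L_n\in[0,1]^m$ almost surely. Then

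$$\mathbb EF(X)-F(x)\le\Gamma:=\sum_i\sum_{h\ne j}x_h(\tau_{ih}-1)\,t_{ij}\le\kappa\max_{i,j}t_{ij}.$$

*Proof:* Let $W_i=x\circ L_1\circ\dots\circ L_i$. Since $x_h\prod_i\tau_{ih}\le1$ and $\tau_{ih}\ge1$, every $W_i$ lies in the cube. Put $d=W_i-W_{i-1}$, so that $d_0=0$. Taylor's formula and (4) give

$$F(W_i)-F(W_{i-1})-\nabla F(W_{i-1})\cdot d\le\frac12\sum_{h\ne j}(d_hd_j)^-=\sum_{h\ne j}d_h^+d_j^- .$$

The gradient term has mean zero. Also,

$$d_h^+\le W_{i-1,h}(\tau_{ih}-1),\qquad d_j^-\le(1-L_{ij})^+ .$$

These two upper bounds are independent, and $\mathbb EW_{i-1,h}=x_h$. Taking expectations and summing over $i$ proves the first inequality. The second follows from $\sum_i(\tau_{ih}-1)\le\prod_i\tau_{ih}-1\le1/x_h$. ∎

For an exact converse, we compare this possible gain with a loss. Define

$$\omega_{ih}=\mathbb E\big[L_{ih}(1-L_{ih}/\tau_{ih})\big].$$

This is the mean relative shortfall of $L_{ih}$ from its charged value when $h$ is true.

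**Lemma 3:** For every DM and every $h\ne0$, with indices suppressed,

$$t\le\ln\tau,\qquad 1-1/\tau\le\omega+t .$$

If $\chi<\infty$, then also

$$t\le\chi/2,\qquad t^2\le(\chi^2+\chi/2)\,\omega .$$

*Proof:* Since $\mathbb EL=1$,

$$t=\mathbb E(L-1)^+=\mathbb E[L(1-1/L)^+]\le1-1/\tau\le\ln\tau.$$

Splitting according to the sign of $L-1$ gives $\operatorname{Var}L\le(\tau-1)t+t=\tau t$. Hence $1-1/\tau=\omega+\operatorname{Var}(L)/\tau\le\omega+t$.

Data processing for the chi-square divergence gives $\mathbb E[(1-L)^2/L]\le\chi^2$. By Cauchy–Schwarz, $2t=\mathbb E|1-L|\le\chi$ and

$$t^2\le\mathbb E\Big[\frac{(1-L)^+}{L}\Big]\;\mathbb E\big[L(1-L)^+\big].$$

The identity $(1-L)/L=(1-L)^2/L+(1-L)$ bounds the first factor by $\chi^2+t\le\chi^2+\chi/2$. The second factor is at most $\omega$, because $(1-L)^+\le1-L/\tau$. ∎

The cost of a shortfall to the fusion center is governed by

$$\Delta=\min_{A\ni0,\ h\notin A}\Big\{\Psi(\mathbf 1_A)+\Psi(\mathbf 1_A+e_h)-2\Psi(\mathbf 1_A+\tfrac12e_h)\Big\}\ge0 .$$

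Call $V$ *nondegenerate* if, for each $h\ne0$, some $v$ satisfies $g_h(v)>\max_{j\ne h}g_j(v)$ and $g_0(v)>0$. Each convex function $a\mapsto\Psi(\mathbf 1_A+ae_h)$ in the definition then has a kink in $(0,1)$. Thus nondegeneracy implies $\Delta>0$.

**Theorem 1:** Consider any parallel design with maximum privacy.

(a) It satisfies $s_F\le S^V(\pi_0)+\pi_0\kappa\chi/2$ whenever $\chi<\infty$.

(b) If each strategy in use is shared by at least $N$ DMs, then

$$s_F\le S^V(\pi_0)+\frac{\pi_0\kappa\ln(1/q_{\min})}{N}.$$

(c) If $m=2$, or if

$$2\kappa(\chi+\chi^2)\le\Delta\,q_{\min}, \tag{7}$$

then $s_F\le S^V(\pi_0)$. If (U) also holds, the veto design approaches the global optimum, which is

$$S(\pi_0)=\pi_0\sum_{A\ni0}\ \prod_{h\in A}q_h\prod_{h\notin A}(1-q_h)\ \sum_v\max_{h\in A}g_h(v). \tag{8}$$

*Proof:* By (5), the inequality $\Psi\le F$, and Lemma 2,

$$s_F\le S^V(\pi_0)+\pi_0\kappa\max_{i,j}t_{ij}.$$

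Lemma 3 gives (a). Under the assumption of (b), condition (6) implies $\tau_{ij}^N\le1/q_j$, and $t_{ij}\le\ln\tau_{ij}$ gives (b). If $m=2$, then $\kappa=0$, which gives the bound in (c).

Now let $m\ge3$ and assume (7). Put $\Omega=\max_{h\ne0}\sum_i\omega_{ih}$.

We first bound the gain. By (6) and Lemma 3,

$$q_h(\tau_{ih}-1)\le1-1/\tau_{ih}\le\omega_{ih}+t_{ih}.$$

Applying the last two inequalities of Lemma 3,

$$\Gamma\le\sum_i\sum_{h\ne j}\Big(\frac\chi2\,\omega_{ih}+\frac{t_{ih}^2+t_{ij}^2}{2}\Big)\le\kappa(\chi+\chi^2)\,\Omega .$$

Since also $\Gamma\le\kappa\chi/2$, Lemma 2 yields

$$\mathbb EF(X)-F(q)\le\kappa(\chi+\chi^2)\min(1,\Omega). \tag{9}$$

We next bound the loss. For $A\ni0$ and $h\notin A$, the function

$$a\mapsto(1-a)\Psi(\mathbf 1_A)+a\Psi(\mathbf 1_A+e_h)-\Psi(\mathbf 1_A+ae_h)$$

is concave, vanishes at $0$ and $1$, and is at least $\Delta/2$ at $1/2$. On $[0,1]$ it is therefore at least $\Delta\min(a,1-a)\ge\Delta a(1-a)$.

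Take $x$ in the cube with $x_0=1$, and fix $h\neq0$. Replace all coordinates except $x_h$ by independent Bernoulli variables with the same means. By Jensen's inequality, this does not decrease the expectation of $\Psi$. Replacing $x_h$ as well adds at least $\Delta x_h(1-x_h)$. Thus

$$F(x)-\Psi(x)\ge\Delta\,x_h(1-x_h).$$

Choose $h$ attaining $\Omega$. Since $\mathbb EL_{ih}^2=\tau_{ih}(1-\omega_{ih})$, independence and (6) give

$$\mathbb EX_h^2=q_h^2\prod_i\tau_{ih}(1-\omega_{ih})\le q_he^{-\Omega}.$$

Together with $\mathbb EX_h=q_h$, this shows that

$$\mathbb EF(X)-\mathbb E\Psi(X)\ge\Delta q_h(1-e^{-\Omega})\ge\tfrac12\Delta q_{\min}\min(1,\Omega). \tag{10}$$

By (7), the loss (10) is at least the gain (9). Hence $\mathbb E\Psi(X)\le F(q)$. Proposition 2 supplies the matching lower bound, and (8) is the expansion of $\pi_0F(q)$. ∎

*Remark 1:* Some restriction on the observations is necessary in (c) whenever $S^C(\pi_0)>S^V(\pi_0)$. In the Gaussian model, the confusion matrix $W$ of the maximum likelihood decision tends to the identity as $\delta\to\infty$. Let $P_\eta$ be an optimal centralized channel mixed, with weight $\eta$, with a uniform output. For large $\delta$, the matrix $W^{-1}P_\eta$ is stochastic, so a single DM can realize $P_\eta$. By (1), this design has maximum privacy and $s_F\ge(1-\eta)S^C(\pi_0)$. Comparing with (b), large groups of identical DMs then lose a nonvanishing amount, in contrast with the error-exponent result of [1].

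*3) Small Privacy Slack:* Condition (6) constrains even very unlikely messages. The next result shows that the veto value remains the approximate limit for weak DMs when a sufficiently small leakage is allowed. It is proved in the Appendix.

**Proposition 3:** Let $\chi<\infty$, let $M\ge2$ be an integer, and put $\Lambda=\sum_{h\ne0}\ln(2/\sqrt{q_h})$. Every parallel design with $s_E<\pi_0+\pi_{\min}M^{-2M}$ satisfies

$$s_F\le S^V(\pi_0)+\pi_0\Big(\kappa\sqrt{2\Lambda/M+(m-1)\chi^2}+\frac{m-1}{M}\Big).$$

### C. Price of Decentralization

Jointly, a large number of observations identify $H$ with arbitrarily small error. Any difference between $S$ and $S^C$ is therefore caused by the separate local decisions.

**Theorem 2:** Under (U), for every prior, every law of $V$, and every $s\in[\pi_0,1]$,

$$S(s)\ge S^V(s)\ge(1-1/e)\,S^C(s).$$

For every $\varepsilon>0$ there is an instance with Gaussian intercepted observations satisfying (U) in which

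$$S^C(\pi_0)=1,\qquad S(\pi_0)\le1-1/e+\varepsilon .$$

*Proof:* The first claim follows from Propositions 1 and 2 by the usual coverage argument [14]. A random set with marginals $x$ meets a fixed set $T$ with probability at most $\min(1,a)$, where $a=\sum_{h\in T}x_h$. With independent memberships, it meets $T$ with probability at least $1-e^{-a}\ge(1-1/e)\min(1,a)$. Thus (2) gives $F\ge(1-1/e)F^+$.

For the second claim, take the hypotheses $0$ and $(a,b)\in\{1,\dots,K\}^2$, with

$$\pi_0=\frac1{K+1},\qquad \pi_{(a,b)}=\frac1{K(K+1)} .$$

Let $V=0$ under $0$ and $V=a$ under $(a,b)$. A centralized encoder sends $b$ under $(a,b)$ and a uniform symbol from $\{1,\dots,K\}$ under $0$. It has $s_E=\pi_0$ and $s_F=1$. On the other hand, (3) gives

$$S^V(\pi_0)=1-\frac{K}{K+1}\Big(1-\frac1K\Big)^K\longrightarrow1-\frac1e .$$

Choose $K$ large, take $\mu_h=e_h$, and then choose $\delta$ small. Theorem 1(a) completes the proof. ∎

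*Remark 2:* In this example the protected data alone give $s_F=2/(K+1)$. For large $K$, messages that are useless to the eavesdropper raise the fusion success probability from nearly zero to about $63\%$. The centralized encoder reaches $100\%$.

### D. Privacy-Constrained Detection with Feedback

We now let the intercepted DMs hear earlier intercepted messages, and distinguish two-message and one-message architectures as in [2]. The eavesdropper and the fusion center both observe the entire transcript. The variable $V$ is not fed back, so $S^C$ remains an upper bound.

*1) Two Messages:* Each DM may send a second message that depends on its observation, its private randomness, and all first messages.

**Proposition 4:** Under (U), the supremum of $s_F$ in the two-message architecture subject to $s_E\le s$ equals $S^C(s)$, for every $s\in[\pi_0,1]$.

*Proof:* By Lemma 1, choose $\psi_j$ with

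$$\int\psi_jf_h=(1-\eta)\mathbb 1\{h=j\}+\eta/m,$$

and choose $\alpha\in(0,1)$ with $\alpha\sum_j\psi_j\le1$. Each DM privately draws label $j$ with probability $\alpha\psi_j(Y_i)$, and otherwise draws no label. Its first message says whether it has a label. This event has probability $\alpha$ under every hypothesis, so the first messages are independent of $H$.

The labeled DM of smallest index, if there is one, applies an optimal centralized encoder to its label and sends the result. The resulting channel is a mixture of that encoder, with weight $1-\eta$, and an uninformative channel. By (1), $s_E\le s$ and

$$s_F\ge\big(1-(1-\alpha)^n\big)(1-\eta)S^C(s).$$

Let $n\to\infty$ and then $\eta\to0$. ∎

*2) One Message:* The DMs are divided into $R$ stages of arbitrary finite sizes. Each DM speaks once, with a strategy that may depend on the messages of earlier stages. Let $S_R$ be the supremum of $s_F$ under maximum privacy.

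**Theorem 3:**

(a) If $\chi<\infty$, then $S_R\le S^V(\pi_0)+\pi_0\kappa R\chi/2$.

(b) Consider the Gaussian model with fixed affinely independent $\mu_h$, fixed $V$, and a fixed prior with $\pi_0>\pi_h$ for all $h\neq0$. For every $\varepsilon>0$ there are $C,\delta_0>0$ such that $S_R\ge S^C(\pi_0)-\varepsilon$ whenever $\delta\le\delta_0$ and $R\ge C/\delta$. One-bit messages suffice.

Consequently, in the setting of (b), the least number of stages that reaches a fixed target strictly between $S^V(\pi_0)$ and $S^C(\pi_0)$ is $\Theta(1/\delta)$ as $\delta\to0$.

*Proof:* Let $X_h^{(r)}$ be $q_h$ times the likelihood ratio of the first $r$ stages. These vectors form a martingale under $H=0$. Maximum privacy puts $X^{(R)}$, and hence every $X^{(r)}$, in the cube. Given the past, stage $r$ satisfies Lemma 2 with $x=X^{(r-1)}$. By Lemma 3, each stage raises $\mathbb EF$ by at most $\kappa\chi/2$. Together with $\Psi\le F$, this proves (a).

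The construction for (b) is given in the Appendix. The last statement follows from $\chi=\Theta(\delta)$. ∎

## IV. NUMERICAL STUDY

### A. Binary Hypothesis

In [8, Sec. IV-B], the observations are $\mathcal N(0,1)$ or $\mathcal N(1,1)$, one DM is protected, and one is intercepted. We keep the protected DM and let the number of intercepted DMs grow. Labeling the hypotheses so that $\pi_0\ge\pi_1$, formula (8) gives

$$1-S(\pi_0)=\pi_1\sum_v\min\{g_0(v),g_1(v)\}.$$

The sum is minimized by a protected threshold at $1/2$, whatever the prior. The optimal limiting error under maximum privacy is therefore $2\Phi(-1/2)\pi_{\min}\approx0.6171\,\pi_{\min}$, where $\Phi$ is the standard normal distribution function. The benefit of a soft protected decision observed in [8, Sec. IV-C] disappears in this limit.

TABLE I. FUSION ERROR UNDER MAXIMUM PRIVACY

| $\pi_{\min}$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
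|---|---|---|---|---|---|
| One intercepted DM, from [8, Table I] | 0.0938 | 0.1686 | 0.2231 | 0.2635 | 0.3085 |
| Limit of many intercepted DMs | 0.0617 | 0.1234 | 0.1851 | 0.2468 | 0.3085 |

### B. Ternary Hypothesis

Let $\pi=(1/2,1/4,1/4)$ and

$$g_0=(0.8,0.1,0.1),\qquad g_1=(0.1,0.6,0.3),\qquad g_2=(0.1,0.3,0.6).$$

The lists $\{0\}$, $\{0,1\}$, $\{0,2\}$, $\{0,1,2\}$ have $\Psi$-values $1$, $1.7$, $1.7$, $2$. In the formulas for maximum privacy, the veto design weights these four lists equally, while the centralized encoder uses only the middle two. The fusion error is $0.30$ with $V$ alone, $0.20$ with vetoes, and $0.15$ with the centralized encoder.

Here $\Delta=0.2$, and (7) holds for $\chi\le0.024$. For such observations, no maximally private parallel network of any size has an error below $0.20$. By Remark 1, a single sufficiently strong Gaussian DM comes arbitrarily close to $0.15$.

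## V. CONCLUSION

We studied what many intercepted decision makers can contribute under error-probability costs and unbounded likelihood ratios. Under maximum privacy, independent vetoes give the exact large-network optimum for binary hypotheses, and for any number of hypotheses when (7) holds. They always retain a fraction $1-1/e$ of the centralized success probability, and this constant is sharp for parallel networks. A second message removes the loss, whereas the weak one-message Gaussian networks of Theorem 3 need a number of stages inversely proportional to the signal amplitude.

The achievable values are limits in the network size. Reliable vetoes use rare observations, so weak Gaussian networks may have to be very large to approach them. For $m\ge3$, the exact value outside (7), or below maximum privacy, is not determined here.

## APPENDIX

### A. Proof of Proposition 3

We merge the DMs into $M$ groups, truncate the group likelihood ratios, and apply Lemma 2. Put $p=M^{-2}$. By (5), the assumption gives

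$$\mathbb E(X_h-1)^+<q_hp^M\qquad(h\ne0). \tag{11}$$

*Grouping.* Let $c_{ih}=-\ln\mathbb E\sqrt{L_{ih}}\ge0$. By (11),

$$\sqrt{q_h}\,e^{-\sum_ic_{ih}}=\mathbb E\sqrt{X_h}\ge\mathbb E\min(X_h,1)\ge q_h/2.$$

Hence $\sum_{i,h}c_{ih}\le\Lambda$. Jensen's inequality gives $e^{2c_{ih}}\le\mathbb E[1/L_{ih}]\le1+\chi^2$, so $c_{ih}\le\chi^2/2$.

Give DM $i$ the weight $\sum_hc_{ih}$, and assign the DMs one at a time to the lightest of $M$ groups. Every group has weight at most $\Lambda/M+(m-1)\chi^2/2$. Let $G_{\ell h}$ be the product of $L_{ih}$ over group $\ell$, with an empty product equal to one. Applying Cauchy–Schwarz to $|1-G|=|1-\sqrt G|(1+\sqrt G)$ yields

$$\mathbb E(1-G_{\ell h})^+\le\sqrt{1-\big(\mathbb E\sqrt{G_{\ell h}}\big)^2}\le\bar t:=\sqrt{2\Lambda/M+(m-1)\chi^2}.$$

*Truncation.* For $h\neq0$, choose $\theta_{\ell h}$ with $\mathbb E(G_{\ell h}-\theta_{\ell h})^+=p$. Since $\mathbb EG_{\ell h}=1$, we have $\theta_{\ell h}\ge1-p$. The inequality

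$$\Big(\prod_\ell G_{\ell h}-\prod_\ell\theta_{\ell h}\Big)^+\ge\prod_\ell(G_{\ell h}-\theta_{\ell h})^+$$

and independence give $\mathbb E(X_h-q_h\prod_\ell\theta_{\ell h})^+\ge q_hp^M$. Comparison with (11) shows that $q_h\prod_\ell\theta_{\ell h}<1$.

For $h\ne0$, set

$$\tilde G_{\ell h}=\frac{\min(G_{\ell h},\theta_{\ell h})}{1-p},\qquad \tilde q_h=q_h(1-p)^M,$$

and keep coordinate $0$ equal to one. The vectors $\tilde G_\ell$ are independent with unit means. They satisfy $\tilde G_{\ell h}\ge\min(G_{\ell h},1)$, so $\mathbb E(1-\tilde G_{\ell h})^+\le\bar t$.

The vector $\tilde X=\tilde q\circ\tilde G_1\circ\dots\circ\tilde G_M$ lies in the cube. Moreover, $\tilde X\le X$ and $\mathbb E(X_h-\tilde X_h)\le Mp=1/M$. The Lipschitz property of $\Psi$ and Lemma 2 now give

$$\mathbb E\Psi(X)\le\mathbb EF(\tilde X)+\frac{m-1}M\le F(\tilde q)+\kappa\bar t+\frac{m-1}M .$$

Finally, $F(\tilde q)\le F(q)$. ∎

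### B. Proof of Theorem 3(b)

We steer $X$ toward an optimal distribution on the vertices of the cube and finish with one stage of vetoes. Put $k=m-1$ and omit the coordinate $X_0=1$. Fix $\eta\in(0,1)$. All asymptotic statements refer to $\delta\to0$ with $\eta$ fixed.

*Local strategies.* Translate the observations so that $\mu_0=0$. Choose unit vectors $\nu_1,\dots,\nu_k$ with $\langle\nu_j,\mu_h\rangle=0$ for $h\ne j$ and $\langle\nu_j,\mu_j\rangle>0$. The variable $\operatorname{sgn}\langle\nu_j,Y\rangle$ has mean zero under every $h\ne j$. Under $j$ it has a mean $\sigma_j\ge c\delta$, for some $c>0$ and all $\delta\le1$.

For $\|\theta\|_1\le c\delta$, a DM can therefore send $\xi\in\{-1,1\}$ with

$$\mathbb E[\xi\mid Y]=\sum_j\frac{\theta_j}{\sigma_j}\operatorname{sgn}\langle\nu_j,Y\rangle .$$

Under $H=0$ this sign is fair, and its likelihood ratios are $1+\theta_h\xi$.

*Protocol.* Let $b^1,\dots,b^J$, with $J=2^k$, be the vertices of the cube. Let $\lambda^*$ be a distribution on them that attains $F^+(q)$. Put $y^j=(1-\eta)b^j+\eta q$, so that $\sum_j\lambda_j^*y^j=q$. Since $0<q_h<1$, there is $\rho>0$ such that all $y^j$ lie in $[3\rho,1-3\rho]^k$. Set

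$$K=\Big\lceil\frac{k}{2\rho c\delta}\Big\rceil,\qquad N=\lfloor2\rho^2K\rfloor,\qquad R'=\Big\lceil\frac{K^2/(2N)+J}{\eta}\Big\rceil .$$

For small $\delta$, we have $1\le N\le K$ and $R'=O(K)=O(1/\delta)$.

Distribute $K$ tokens over $J$ piles so that the fraction $\lambda_j$ in pile $j$ is within $1/K$ of $\lambda_j^*$. As the piles change, write $Z=\sum_j\lambda_jy^j$. Each of the first $R'$ stages is *active* if at least two piles are nonempty and $\|X-Z\|_\infty\le\rho$. In an inactive stage all DMs are silent and nothing changes.

In an active stage, choose two nonempty piles $a,b$ and put

$$w=(y^a-y^b)/K,\qquad \theta_h=w_h/X_h .$$

Let $N$ DMs use the local strategy with this $\theta$. Afterwards, read their signs in order. A sign $+1$ moves a token from $b$ to $a$, and a sign $-1$ moves one from $a$ to $b$. Stop moving tokens if either pile becomes empty. If $T\le N$ is the number of moves, then $Z$ changes by $w\sum_{i\le T}\xi_i$.

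At the start of an active stage, $X\in[2\rho,1-2\rho]^k$. Thus $|\theta_h|\le1/(2\rho K)$, which gives $\|\theta\|_1\le c\delta$ and $N|\theta_h|\le\rho$. The strategy is admissible, and

$$0<X_h\prod_{i\le N}(1+\theta_h\xi_i)\le(1-2\rho)e^\rho\le1 .$$

Hence $X$ never leaves the cube.

*Tracking error.* In an active stage, the increment of $X_h-Z_h$ is

$$X_hD_h+w_h\sum_{T<i\le N}\xi_i,\qquad D_h=\prod_{i\le N}(1+\theta_h\xi_i)-1-\theta_h\sum_{i\le N}\xi_i .$$

Given the past, both terms have mean zero, since $T$ is a stopping time. Because $N\theta_h^2\le1/(2K)$,

$$\mathbb E[D_h^2\mid\text{past}]=(1+\theta_h^2)^N-1-N\theta_h^2\le(N\theta_h^2)^2\le\frac1{4K^2}.$$

The conditional second moment of the other term is at most $N/K^2\le1/K$ times the conditional probability that a pile is emptied. Empty piles are never refilled, so there are at most $J$ such events. Orthogonality of martingale increments gives, after $R'$ stages,

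$$\mathbb E(X_h-Z_h)^2\le\frac{J^2}{K^2}+\frac{R'}{2K^2}+\frac{2J}{K}=o(1). \tag{12}$$

*Number of stages.* Each move raises $\sum_j\lambda_j^2$ by $2/K^2$ in conditional expectation, and this sum is at most one. The expected number of moves is therefore at most $K^2/2$. Every active stage makes $N$ moves or empties a pile, so the expected number of active stages is at most $K^2/(2N)+J$. By Markov's inequality, all $R'$ stages are active with probability at most $\eta$.

If some stage is inactive, the final state has a single nonempty pile or satisfies $\|X-Z\|_\infty>\rho$. By (12), the latter event has probability $o(1)$. Thus a single pile remains with probability at least $1-\eta-o(1)$.

*Performance.* When a single pile remains, $F(Z)=\sum_j\lambda_jF(y^j)$. Both sides always lie in $[0,m]$. The fractions $\lambda_j$ are martingales, and $F(y^j)\ge\Psi(b^j)-k\eta$. Using (12) and the Lipschitz property of $F$,

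$$\mathbb EF(X)\ge F^+(q)-(k+m)\eta-o(1).$$

Given the transcript, the posterior is proportional to $(1,X)$, and hypothesis $0$ is still most probable. In one final stage, apply Proposition 2 at maximum privacy with this posterior as the prior. This keeps the final vector in the cube and can make its conditional expected $\Psi$-value at least $F(X)-\eta$. There are finitely many transcripts, so one finite stage size serves them all.

The resulting design has maximum privacy, uses $R'+1=O(1/\delta)$ stages, and achieves

$$s_F\ge S^C(\pi_0)-2m\eta-o(1).$$

Choosing $\eta<\varepsilon/(2m)$ proves the claim. ∎
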